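\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\stab}{\textup{stab}}
\newcommand{\avg}{\textup{avg}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of the Policy Gradient Bounds in Multitask LQR}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Stamouli, Toso, Tsiamis, Pappas, and Anderson on policy gradient in multitask linear quadratic regulation (LQR). The theorem controls the optimality gap of each task through a bisimulation-based measure, which was designed to bound the difference of two cost gradients. We observe that this measure bounds each of the two gradients separately. For two or more tasks, the suboptimality bound therefore holds at every common stabilizing controller, with a better constant. The same inequality shows that the heterogeneity assumption of the theorem forces the initial controller to be optimal for all tasks, which settles the stability of the iterates. The case of one task is ordinary gradient descent. Because the assumption turns out to be so restrictive, we also prove a stronger version of the theorem that applies to tasks with different optimal controllers.
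\end{abstract}

\section{Introduction}
In multitask LQR, a single feedback gain has to serve $N$ linear systems, each with its own quadratic cost $J^{(i)}$. Policy gradient searches for such a gain by descending along the gradient of:
\begin{equation}\label{eq:avg}
J_{\avg}(K):=\frac1N\sum_{i=1}^N J^{(i)}(K).
\end{equation}
A step that lowers the average may raise the cost of an individual task. One thus needs to know whether the iterates keep every system stable, and how far they end up from each task's optimum.

Stamouli et al.\ \cite[Theorem 3]{stamouli} answer both questions in terms of bisimulation-based measures of task heterogeneity. In this paper, we reprove their theorem, with its original assumptions and constants, by a different route. We make three contributions:
\begin{itemize}
\item We show that the measure associated with two tasks dominates the \emph{sum} of the norms of their cost gradients (Lemma~\ref{lem:size}). For $N\ge2$, this gives a suboptimality bound at every common stabilizing controller (Theorem~\ref{thm:pointwise}).
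\item We deduce the theorem of \cite{stamouli} (Theorem~\ref{thm:main}). For $N\geq2$, the deduction is one chain of inequalities at the initial controller. It also reveals that the assumptions can hold only when that controller is already optimal for every task.
\item We remove this degeneracy by proving a stronger statement, in terms of the actual gradient discrepancies (Theorem~\ref{thm:general}). This part is not needed for the proof of Theorem~\ref{thm:main}.
\end{itemize}
Appendix~\ref{app:proofs} contains all proofs. They use no result from \cite{stamouli}, and the only fact about LQR that we quote is the gradient formula \eqref{eq:grad}. We first discuss the work on which we build.
\medskip

\noindent\textbf{Policy Gradient Methods.} Convergence under gradient dominance goes back to Polyak \cite{polyak}, and gradient dominance of the LQR cost is due to Fazel et al.\ \cite{fazel}. The analysis in \cite{stamouli} combines a descent estimate adapted from \cite{meta} with a stability argument adapted from \cite{hu}. From the viewpoint of one task, it is an analysis of gradient descent with a biased gradient, a subject treated in general in \cite{ajalloeian,cui}. Our proof for $N\geq2$ needs no descent estimate. For $N=1$ and for Theorem~\ref{thm:general}, we follow a step up to its first exit from a sublevel set. This is a standard device, used for instance in \cite[Theorem 4.1]{cui}. The works \cite{fujinami,lee} address a different question, namely convergence to the minimizer of \eqref{eq:avg} for nearby systems.
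\medskip

\noindent\textbf{Bisimulations for Multitask Control.} Bisimulation functions originate in the work of Girard and Pappas \cite{girard}, and \cite{stamouli} adapts them to covariance dynamics in order to bound gradient differences. To our knowledge, it has not been noted that the resulting measure bounds the gradients themselves. The later extension to linear quadratic Gaussian control \cite{lqg} uses a different, quadratic measure, about which we make no claim.
\medskip

\noindent\textbf{Notation.} We write $\norm{\cdot}$ for the Euclidean and spectral norms, and $\norm{\cdot}_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. The symbols $\lambda_{\min}$, $\sigma_{\min}$, $\diag$, and $\E$ stand for smallest eigenvalue, smallest singular value, block-diagonal matrix, and expectation. Results of \cite{stamouli} are numbered as in its arXiv version.

\section{Problem Formulation}
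We work in the setting of \cite{stamouli}. Task $i\in\{1,\ldots,N\}$ is specified by matrices $A^{(i)}$, $B^{(i)}$, $Q^{(i)}\succeq0$, $R^{(i)}\succ0$ and by a zero-mean initial state $x_0^{(i)}$ with covariance $\Sigma_0^{(i)}\succ0$. A controller $K\in\mathbb{R}^{d_u\times d_x}$ produces the trajectory $x_{t+1}^{(i)}=A_K^{(i)}x_t^{(i)}$, where $A_K^{(i)}=A^{(i)}-B^{(i)}K$. Let $\calK_\stab^{(i)}$ be the open set of controllers for which $A_K^{(i)}$ has spectral radius below one, and let $\calK_\stab=\cap_i\calK_\stab^{(i)}$. For $K\in\calK_\stab^{(i)}$, the cost is:
\[
J^{(i)}(K)=\E\sum_{t\ge0}x_t^{(i)\intercal}(Q^{(i)}+K^\intercal R^{(i)}K)x_t^{(i)}=\Tr(P_K^{(i)}\Sigma_0^{(i)}),
\]
where $P_K^{(i)}\succeq0$ solves:
\begin{equation}\label{eq:lyap}
P_K^{(i)}=Q^{(i)}+K^\intercal R^{(i)}K+A_K^{(i)\intercal}P_K^{(i)}A_K^{(i)}.
\end{equation}
The cost is a smooth rational function on $\calK_\stab^{(i)}$, and its gradient is \cite[Lemma 1]{fazel}:
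\begin{equation}\label{eq:grad}
\nabla J^{(i)}(K)=E_K^{(i)}\Sigma_K^{(i)},\quad
E_K^{(i)}:=2\big(R^{(i)}K-B^{(i)\intercal}P_K^{(i)}A_K^{(i)}\big),\quad
\Sigma_K^{(i)}:=\E\sum_{t\ge0}x_t^{(i)}x_t^{(i)\intercal}.
\end{equation}
As in \cite{stamouli}, each $J^{(i)}$ has a minimizer $K_\star^{(i)}$ over $\calK_\stab^{(i)}$. We set:
\[
\Delta_i(K):=J^{(i)}(K)-J^{(i)}(K_\star^{(i)}),\qquad
\gamma_i:=\frac{4\lambda_{\min}(\Sigma_0^{(i)})^2\,\sigma_{\min}(R^{(i)})}{\big\|\Sigma^{(i)}_{K_\star^{(i)}}\big\|}.
\]
The goal is to bound the optimality gaps $\Delta_i(K_n)$ of the iterates:
\begin{equation}\label{eq:pg}
K_{n+1}=K_n-\alpha\nabla J_\avg(K_n),\qquad K_0\in\calK_\stab,\quad\alpha>0,
\end{equation}
in terms of the following measures.

\begin{definition}[Bisimulation-Based Task Heterogeneity \cite{stamouli}]\label{def:b}
For $K\in\calK_\stab$ and $i\neq j$, let $E_K^{(ij)}=[E_K^{(i)}\;\;{-E_K^{(j)}}]$ and $A_K^{(ij)}=\diag(A_K^{(i)},A_K^{(j)})$. Call a pair $M\succ0$, $\lambda\in(0,1)$ feasible if:
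\begin{equation}\label{eq:lmi}
M\succeq E_K^{(ij)\intercal}E_K^{(ij)},\qquad A_K^{(ij)\intercal}MA_K^{(ij)}\preceq(1-\lambda)M.
\end{equation}
The pairwise and averaged measures are:
\begin{equation}\label{eq:b}
b_{ij}(K):=\inf_{(M,\lambda)\textup{ feasible}}\frac{\sqrt2\,\Tr\big(M\diag(\Sigma_0^{(i)},\Sigma_0^{(j)})\big)}{\lambda\sqrt{\lambda_{\min}(M)}},\qquad
b_i(K):=\frac1N\sum_{j\neq i}b_{ij}(K).
\end{equation}
\end{definition}
We write an infimum so that the existence of a minimizing pair plays no role. Our results remain true if $b_{ij}(K)$ is taken to be the value at any feasible pair.

\subsection{Structure of the Existing Proof}
The proof in \cite{stamouli} has three stages. The first constructs bisimulation functions for the covariance recursions of two tasks, and passes to the limit to obtain:
\begin{equation}\label{eq:diff}
\norm{\nabla J^{(i)}(K)-\nabla J^{(j)}(K)}_F\le b_{ij}(K).
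\end{equation}
The second shows that the iterates stay in a sublevel set, by enlarging that set and cutting each step into short substeps. The third derives a biased descent inequality for a full step and unrolls it. The last two stages use $b_{ij}$ only through \eqref{eq:diff}. The next example suggests that this discards information.

\begin{example}[Two Identical Tasks]\label{ex:identical}
Take two scalar tasks with $A^{(i)}=0$ and $B^{(i)}=Q^{(i)}=R^{(i)}=\Sigma_0^{(i)}=1$. At $K=1/2$, we have $E_K^{(i)}=8/3$ and $\nabla J^{(i)}(K)=32/9$. For a feasible pair, $\lambda\le3/4$, and the eigenvalues $m_1\ge m_2$ of $M$ satisfy $m_1\geq2(8/3)^2$ and $(m_1+m_2)/\sqrt{m_2}\ge2\sqrt{m_1}$. All three are equalities for the feasible pair $M=2(8/3)^2I$, $\lambda=3/4$. Hence $b_{12}(K)=128/9$. The left side of \eqref{eq:diff} is zero, while the right side is four times the common gradient.
\end{example}

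\subsection{Toward a Pointwise Argument}
The trace in \eqref{eq:b} involves only the diagonal blocks of $M$, whereas the minus sign in $E_K^{(ij)}$ affects only the off-diagonal blocks of \eqref{eq:lmi}. So the measure cannot register cancellation between the two gradients. We exploit this by treating the two diagonal blocks separately.

\section{Gradient Bounds from Bisimulation-Based Measures}
The following lemma is the key step.

\begin{lemma}[The Measure Dominates Both Gradients]\label{lem:size}
For every $K\in\calK_\stab$ and $i\neq j$:
\begin{equation}\label{eq:size}
\norm{\nabla J^{(i)}(K)}_F+\norm{\nabla J^{(j)}(K)}_F\le b_{ij}(K)/\sqrt2.
\end{equation}
\end{lemma}
The proof sums a geometric series along the trajectory of one system. Inequality \eqref{eq:diff} is an immediate consequence.

We also need two familiar properties of a single task.

\begin{lemma}[Single-Task Properties]\label{lem:single}
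For every task $i$:
\begin{enumerate}
\item[\textup{(a)}] $\gamma_i\Delta_i(K)\le\norm{\nabla J^{(i)}(K)}_F^2$ for all $K\in\calK_\stab^{(i)}$.
\item[\textup{(b)}] For every $c\geq0$, the set $\{K\in\calK_\stab^{(i)}:\Delta_i(K)\le c\}$ is closed in $\mathbb{R}^{d_u\times d_x}$.
\end{enumerate}
\end{lemma}
Part (a) is \cite[Lemma 11]{fazel}, with the constant used in \cite{stamouli}. Part (b) is well known for $Q^{(i)}\succ0$ \cite{bu,hu}. We include proofs in order to verify the constant and to cover $Q^{(i)}\succeq0$.

\section{Policy Gradient Bounds in Multitask LQR via Pointwise Estimates}
Lemmas~\ref{lem:size} and~\ref{lem:single}(a) combine into a bound that involves no algorithm.

\begin{theorem}[Suboptimality Bounds for Every Stabilizing Controller]\label{thm:pointwise}
Let $N\ge2$. For every $K\in\calK_\stab$ and every task $i$:
\begin{equation}\label{eq:pointwise}
\Delta_i(K)\le\frac{2\,b_i(K)^2}{\gamma_i}.
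\end{equation}
\end{theorem}
This contains \cite[Theorem 2]{stamouli}, which gives the bound $8b_i(K)^2/\gamma_i$ when $K$ minimizes \eqref{eq:avg}. To state the main theorem, we recall one more definition.

\begin{definition}[Stabilizing Subset \cite{meta,stamouli}]
For $K_0\in\calK_\stab$ and $\beta_1,\ldots,\beta_N\ge1$, let:
\[
\calK:=\{K\in\calK_\stab:\Delta_i(K)\le\beta_i\Delta_i(K_0)\text{ for all }i\}.
\]
\end{definition}
Let $L_i$ be the smoothness constant of $J^{(i)}$ on $\calK$. All we use is that:
\begin{equation}\label{eq:smooth}
\norm{\nabla J^{(i)}(K)-\nabla J^{(i)}(K')}_F\le L_i\norm{K-K'}_F
\end{equation}
whenever the segment from $K$ to $K'$ lies in $\calK$. This holds whether $L_i$ is read as a Lipschitz constant of the gradient or as a bound on the Hessian.

\begin{theorem}[Suboptimality Asymptotics for Multitask Policy Gradient; Theorem 3 of \cite{stamouli}]\label{thm:main}
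Suppose that $\alpha<\min\{1/(4\max_iL_i),\,4/\max_i\gamma_i\}$ and that, for every $i$:
\begin{equation}\label{eq:hyp}
\sup_{K\in\calK}b_i(K)^2\le\gamma_i\Delta_i(K_0)/6.
\end{equation}
Then all iterates \eqref{eq:pg} lie in $\calK$, and for every $i$:
\begin{equation}\label{eq:main}
\limsup_{n\to\infty}\Delta_i(K_n)\le\limsup_{n\to\infty}\frac{3\,b_i(K_n)^2}{\gamma_i}
=\limsup_{n\to\infty}\frac{3\big\|\Sigma^{(i)}_{K_\star^{(i)}}\big\|\,b_i(K_n)^2}{4\lambda_{\min}(\Sigma_0^{(i)})^2\,\sigma_{\min}(R^{(i)})}.
\end{equation}
\end{theorem}
For $N\ge2$, the proof consists of comparing \eqref{eq:pointwise} with \eqref{eq:hyp} at $K_0$. It uses neither smoothness, nor Lemma~\ref{lem:single}(b), nor the step size condition. For $N=1$, we have $b_1=0$, and we prove directly that gradient descent converges.

\begin{remark}[Result Interpretation]
For $N\ge2$, Theorem~\ref{thm:pointwise} shows that \eqref{eq:main} holds along any sequence in $\calK_\stab$, whether or not policy gradient generated it. Moreover, \eqref{eq:hyp} forces $K_0$ to be optimal for every task. It can therefore fail even for identical tasks: in Example~\ref{ex:identical} with $K_0=1/2$, it would require $(64/9)^2\le4/9$. The measures $b_i$ do certify the performance of a given controller, by \eqref{eq:pointwise}. They are too large, however, to express the similarity of tasks away from their optima.
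\end{remark}

The degeneracy comes from the choice of measure, and it disappears if we use the actual discrepancy:
\[
h_i(K):=\norm{\nabla J^{(i)}(K)-\nabla J_\avg(K)}_F.
\]
This quantity vanishes for identical tasks, and $h_i\le b_i/\sqrt2$ by Lemma~\ref{lem:size} and the triangle inequality.

\begin{theorem}[Suboptimality Asymptotics via Gradient Discrepancies]\label{thm:general}
Suppose that $\theta:=\alpha\max_iL_i<1$ and that, for every $i$ and every $K\in\calK$:
\begin{equation}\label{eq:hyp2}
h_i(K)^2<(1-\theta^2)\gamma_i\beta_i\Delta_i(K_0).
\end{equation}
Then all iterates \eqref{eq:pg} lie in $\calK$, and for every $i$:
\begin{equation}\label{eq:general}
\limsup_{n\to\infty}\Delta_i(K_n)\le\limsup_{n\to\infty}\frac{h_i(K_n)^2}{(1-\theta^2)\gamma_i}.
\end{equation}
\end{theorem}
Both conclusions come from one differential inequality along a step.

\begin{remark}[Other Heterogeneity Measures]
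Theorem~\ref{thm:main} remains true, with $16/15$ in place of $3$, when $b_i$ is replaced throughout by any upper bound on $h_i$. Indeed, if all $\Delta_i(K_0)$ are positive, then Theorem~\ref{thm:general} applies with $\theta<1/4$. If some $\Delta_i(K_0)$ is zero, then $\nabla J^{(i)}(K_0)=0$, and \eqref{eq:hyp} gives $h_i(K_0)=0$. Thus $\nabla J_\avg(K_0)=0$, the iterates are constant, and Lemma~\ref{lem:single}(a) reads $\gamma_j\Delta_j(K_0)\le h_j(K_0)^2$ for all $j$. In particular, this gives a second proof of Theorem~\ref{thm:main}, which treats all $N$ at once and does not rely on the degeneracy of \eqref{eq:hyp}.
\end{remark}

\section{Analytical Validation}
We check that Theorem~\ref{thm:general} covers tasks with different optimal controllers.
\medskip

\noindent\textbf{Two Scalar Systems.} Modify Example~\ref{ex:identical} by taking $A^{(1)}=a$ and $A^{(2)}=-a$, with $0<a<1/2$. Then:
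\[
J^{(i)}(K)=\frac{1+K^2}{1-(A^{(i)}-K)^2}.
\]
By \eqref{eq:grad}, the optimal controllers are $\pm ap/(1+p)$, where $p\ge1$ is the optimal cost of either task. They are distinct, so \eqref{eq:hyp} fails for every $K_0$.

Now take $K_0=1/2$, $\beta_1=\beta_2=1$, and a step size with $\theta\le1/4$. If $K\in\calK_\stab$ and $|K|>1/2$, then $J^{(1)}(K)\ge J^{(1)}(|K|)>J^{(1)}(1/2)$. Hence $\calK\subseteq[-1/2,1/2]$. As $a\to0$, the functions $h_i$ tend to zero uniformly on this interval, while:
\[
\gamma_i=4\Big(1-\frac{a^2}{(1+p)^2}\Big)\to4,\qquad \Delta_i(K_0)\ge J^{(i)}(1/2)-J^{(i)}(0)\to\frac23.
\]
So \eqref{eq:hyp2} holds for all sufficiently small $a>0$.

\section{Future Work}
It would be useful to have a convex certificate for \eqref{eq:hyp2} that is valid on all of $\calK$ and vanishes for identical tasks. Lemma~\ref{lem:size} suggests that its objective should involve the off-diagonal blocks of $M$. The quadratic measure of \cite{lqg} has this feature and is a natural starting point.

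\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:size}}
Fix a feasible pair $(M,\lambda)$. Let $m=\lambda_{\min}(M)$, and let $M_i,M_j$ be the two $d_x\times d_x$ diagonal blocks of $M$. The first diagonal blocks of $M\succeq mI$ and of \eqref{eq:lmi} give:
\[
M_i\succeq mI,\qquad M_i\succeq E_K^{(i)\intercal}E_K^{(i)},\qquad A_K^{(i)\intercal}M_iA_K^{(i)}\preceq(1-\lambda)M_i.
\]
Along the closed-loop trajectory $x_t$ of system $i$, we therefore have:
\[
\norm{E_K^{(i)}x_tx_t^\intercal}_F=\norm{E_K^{(i)}x_t}\,\norm{x_t}\le\frac{x_t^\intercal M_ix_t}{\sqrt m}\le(1-\lambda)^t\,\frac{x_0^\intercal M_ix_0}{\sqrt m}.
\]
Summing over $t$ and taking expectations, we obtain from \eqref{eq:grad}:
\[
\norm{\nabla J^{(i)}(K)}_F\le\frac{\Tr(M_i\Sigma_0^{(i)})}{\lambda\sqrt m}.
\]
The second diagonal blocks give the same bound for $j$. The two traces add up to $\Tr(M\diag(\Sigma_0^{(i)},\Sigma_0^{(j)}))$, so taking the infimum over $(M,\lambda)$ yields \eqref{eq:size}. \qed

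\subsection{Proof of Lemma~\ref{lem:single}}
We use the cost difference computation of \cite{fazel}. Drop the task index, and write $K^\circ=K_\star^{(i)}$, $\sigma=\sigma_{\min}(R)$, and $\mu=\lambda_{\min}(\Sigma_0)$. Let $K$ and $K'=K+D$ be stabilizing. Since $A_{K'}=A_K-BD$, equation \eqref{eq:lyap} gives, for every $x$:
\[
x^\intercal\big(Q+K'^\intercal RK'+A_{K'}^\intercal P_KA_{K'}-P_K\big)x=(Dx)^\intercal E_Kx+(Dx)^\intercal(R+B^\intercal P_KB)Dx.
\]
Sum this identity along $x_t=A_{K'}^tx_0$ and take expectations. On the left, the terms containing $P_K$ telescope to $-J(K)$. As $P_K\succeq0$, we get:
\begin{equation}\label{eq:costdiff}
J(K')-J(K)\ge\E\sum_{t\ge0}\Big((Dx_t)^\intercal E_Kx_t+\sigma\norm{Dx_t}^2\Big).
\end{equation}

(a) Take $K'=K^\circ$. By completing the square, each summand is at least $-\norm{E_Kx_t}^2/(4\sigma)$. Hence:
\[
\Delta(K)\le\frac{\Tr(E_K\Sigma_{K^\circ}E_K^\intercal)}{4\sigma}\le\frac{\norm{\Sigma_{K^\circ}}\,\norm{E_K}_F^2}{4\sigma}\le\frac{\norm{\Sigma_{K^\circ}}}{4\sigma\mu^2}\norm{\nabla J(K)}_F^2,
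\]
where the last step uses $E_K=\nabla J(K)\Sigma_K^{-1}$ and $\Sigma_K\succeq\mu I$.

(b) The gradient vanishes at $K^\circ$, so $E_{K^\circ}=0$. Applying \eqref{eq:costdiff} to the pair $(K^\circ,K)$ gives, for every stabilizing $K$:
\[
\Delta(K)\ge\sigma\mu\sum_{t\ge0}\norm{(K-K^\circ)A_K^t}_F^2.
\]
Now let $K$ be a limit of stabilizing controllers with gap at most $c$. Each partial sum is continuous in the controller, so the series converges at $K$ as well. We finish with the classical Hautus eigenvector argument. Suppose that $A_Kv=zv$ for a complex vector $v\neq0$ and $|z|\ge1$. Convergence of the series forces $(K-K^\circ)v=0$. Then $A_{K^\circ}v=zv$, which is impossible because $K^\circ$ is stabilizing. Thus $K$ is stabilizing, and $\Delta(K)\le c$ by continuity. \qed

\subsection{Proof of Theorem~\ref{thm:pointwise}}
By Lemma~\ref{lem:size}, $b_{ij}(K)\ge\sqrt2\,\norm{\nabla J^{(i)}(K)}_F$ for every $j\neq i$. Since $(N-1)/N\ge1/2$, it follows that $b_i(K)\ge\norm{\nabla J^{(i)}(K)}_F/\sqrt2$. Lemma~\ref{lem:single}(a) then gives $\gamma_i\Delta_i(K)\le2b_i(K)^2$. \qed

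\subsection{Proof of Theorem~\ref{thm:main}}
\textbf{Case $N\ge2$.} Since $K_0\in\calK$, Theorem~\ref{thm:pointwise} and \eqref{eq:hyp} give, for every $i$:
\[
0\le\Delta_i(K_0)\le\frac{2\,b_i(K_0)^2}{\gamma_i}\le\frac{\Delta_i(K_0)}{3}.
\]
So $K_0$ minimizes every $J^{(i)}$, and $\nabla J_\avg(K_0)=0$. Hence $K_n=K_0\in\calK$ for all $n$, and the left side of \eqref{eq:main} is zero.
\medskip

\noindent\textbf{Case $N=1$.} Drop the task index. Let $K\in\calK$ and suppose that $G:=\nabla J(K)\neq0$. By Lemma~\ref{lem:single}(b), there is a largest $T\in[0,\alpha]$ such that $K-sG\in\calK$ for all $s\in[0,T]$. For these $s$, inequality \eqref{eq:smooth} gives:
\[
\frac{d}{ds}\Delta(K-sG)=-\langle\nabla J(K-sG),G\rangle\le-(1-Ls)\norm{G}_F^2\le-\tfrac34\norm{G}_F^2.
\]
The derivative is negative at $s=T$ and $\calK_\stab$ is open, so $K-sG$ stays in $\calK$ slightly beyond $T$. This forces $T=\alpha$. Hence $K-\alpha G\in\calK$, and integration gives:
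\[
\Delta(K-\alpha G)\le\Delta(K)-\tfrac{3\alpha}{4}\norm{G}_F^2.
\]
Both conclusions are trivial if $G=0$. By induction, $K_n\in\calK$ for all $n$, and telescoping shows that $\sum_n\norm{\nabla J(K_n)}_F^2<\infty$. By Lemma~\ref{lem:single}(a), $\Delta(K_n)\to0$, which is \eqref{eq:main}. \qed

\subsection{Proof of Theorem~\ref{thm:general}}
Fix $K\in\calK$ and set:
\[
G=\nabla J_\avg(K),\qquad\varphi_i(s)=\Delta_i(K-sG),\qquad r_i=\frac{h_i(K)^2}{(1-\theta^2)\gamma_i},\qquad c_i=\beta_i\Delta_i(K_0).
\]
By \eqref{eq:hyp2}, $r_i<c_i$. By Lemma~\ref{lem:single}(b), there is a largest $T\in[0,\alpha]$ such that $K-sG\in\calK$ for all $s\in[0,T]$. For such an $s$, let $G_i=\nabla J^{(i)}(K-sG)$. From \eqref{eq:smooth} and the Cauchy--Schwarz inequality:
\[
\norm{G_i-G}_F^2\le\big(h_i(K)+\theta\norm{G}_F\big)^2\le\frac{h_i(K)^2}{1-\theta^2}+\norm{G}_F^2.
\]
Together with Lemma~\ref{lem:single}(a), this yields:
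\begin{equation}\label{eq:ode}
2\varphi_i'(s)=-2\langle G_i,G\rangle=\norm{G_i-G}_F^2-\norm{G}_F^2-\norm{G_i}_F^2\le\gamma_i\big(r_i-\varphi_i(s)\big).
\end{equation}
For each $i$, either $\varphi_i(T)<c_i$, or $\varphi_i(T)=c_i$ and then $\varphi_i'(T)<0$ by \eqref{eq:ode}. As $\calK_\stab$ is open, $K-sG$ stays in $\calK$ slightly beyond $T$, so $T=\alpha$. By induction, all iterates lie in $\calK$.

Inequality \eqref{eq:ode} also says that $e^{\gamma_is/2}(\varphi_i(s)-r_i)$ is nonincreasing on $[0,\alpha]$. With $q_i=e^{-\alpha\gamma_i/2}\in(0,1)$, we conclude that:
\[
\Delta_i(K_{n+1})\le q_i\Delta_i(K_n)+(1-q_i)\frac{h_i(K_n)^2}{(1-\theta^2)\gamma_i}.
\]
The sequences involved are bounded, so taking the limit superior and rearranging gives \eqref{eq:general}. \qed

\end{document}
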